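# A Dimension-Counting Proof of the Error Bound for Fast Approximate Latent Semantic Indexing

Claude

*Autonomous unpublished manuscript*

**Abstract**

Latent Semantic Indexing (LSI) can be accelerated by computing the latent space from only the longest columns of the data matrix. Zhang and Zhu bounded the resulting error using matrix perturbation theory. In this paper, we prove their theorem with one dimension count and one chain of inequalities. The proof uses no singular value or singular vector of the full matrix, and does not assume the Eckart–Young theorem. It gives the bound with the factor $2\sqrt{k}$ replaced by $1$, which is best possible.

## 1 Introduction

A document collection is commonly stored as a matrix $\mathbf{A}\in\mathbb{R}^{m\times n}$, with documents as rows and terms as columns. LSI [1] replaces $\mathbf{A}$ by a nearest matrix of rank at most $k$ in the Frobenius norm. By the Eckart–Young theorem [4], the truncated Singular Value Decomposition (SVD) supplies such a matrix.

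To save computation, Zhang and Zhu [9] decompose only the sub-matrix $\mathbf{S}$ formed by the $s$ longest columns of $\mathbf{A}$. They then project $\mathbf{A}$ onto the $k$ leading left singular vectors of $\mathbf{S}$. Their main theorem says that the resulting matrix $\mathbf{D}^*$ satisfies

$$
\|\mathbf{A}-\mathbf{D}^*\|_F^2\le \min_{\operatorname{rank}(\mathbf{D})\le k}\|\mathbf{A}-\mathbf{D}\|_F^2+2\sqrt{k}\,(1-p)\|\mathbf{A}\|_F^2 , \tag{1}
$$

where $p=\|\mathbf{S}\|_F^2/\|\mathbf{A}\|_F^2$.

Their proof compares the spectra of $\mathbf{A}\mathbf{A}^T$ and $\mathbf{S}\mathbf{S}^T$ through the Hoffman–Wielandt inequality. Shorter arguments can be extracted from later work on streaming algorithms [5, 8]. However, all of these take the optimality of the truncated SVD as given. That optimality is itself the case $s=n$ of (1), so part of the work is left to a citation.

In this paper, we prove (1) directly. Given any competitor $\mathbf{D}$ of rank at most $k$, we find orthonormal vectors in its null space, one for each eigenvalue that the algorithm discards. On each vector, the squared error of $\mathbf{D}$ is at least the corresponding eigenvalue. The competitor therefore loses at least as much as the algorithm does, apart from the unselected columns.

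Section 2 lists the elementary facts we use, and Section 3 recalls the algorithm. Section 4 proves the bound and shows that it is tight. Section 5 compares the proof with earlier ones, and Section 6 concludes.

## 2 Preliminary

We write $|\mathbf{x}|$ for the Euclidean length of a vector, and $\|\mathbf{M}\|_F^2$ for the sum of the squared entries of a matrix. We need two forms of Pythagoras' theorem.

First, if $\mathbf{M}\in\mathbb{R}^{m\times s}$ and $\mathbf{x}_1,\dots,\mathbf{x}_r\in\mathbb{R}^s$ are orthonormal, then

$$
\sum_{t=1}^{r}|\mathbf{M}\mathbf{x}_t|^2\le\|\mathbf{M}\|_F^2,\qquad\text{with equality if } r=s. \tag{2}
$$

This is Bessel's inequality, summed over the rows of $\mathbf{M}$.

Second, if $\mathbf{U}$ has orthonormal columns, then $\mathbf{E}=\mathbf{I}-\mathbf{U}\mathbf{U}^T$ sends those columns to zero and lengthens no vector:

$$
|\mathbf{E}\mathbf{x}|^2=|\mathbf{x}|^2-|\mathbf{U}^T\mathbf{x}|^2\le|\mathbf{x}|^2. \tag{3}
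$$

## 3 Algorithm

Figure 1 describes how $\mathbf{D}^*$ is obtained.

> **Input:** $\mathbf{A}\in\mathbb{R}^{m\times n}$ and integers $1\le k\le s\le n$.
>
> - Collect the $s$ longest columns of $\mathbf{A}$ in $\mathbf{S}\in\mathbb{R}^{m\times s}$.
> - Find orthonormal eigenvectors $\mathbf{q}_1,\dots,\mathbf{q}_s$ of $\mathbf{S}^T\mathbf{S}$, with eigenvalues $\lambda_1\ge\dots\ge\lambda_s\ge0$.
> - Put $\hat{\mathbf{u}}_t=\mathbf{S}\mathbf{q}_t/\sqrt{\lambda_t}$ for $t\le k$.
>
> **Output:** $\widehat{\mathbf{U}}_k=[\hat{\mathbf{u}}_1,\dots,\hat{\mathbf{u}}_k]$, which defines $\mathbf{D}^*=\widehat{\mathbf{U}}_k\widehat{\mathbf{U}}_k^T\mathbf{A}$.

**Figure 1. The algorithm of Zhang and Zhu [9].**

Since $(\mathbf{S}\mathbf{q}_i)^T(\mathbf{S}\mathbf{q}_t)=\lambda_t\,\mathbf{q}_i^T\mathbf{q}_t$, the vectors $\mathbf{S}\mathbf{q}_t$ are mutually orthogonal and $|\mathbf{S}\mathbf{q}_t|^2=\lambda_t$. In particular, $\widehat{\mathbf{U}}_k$ has orthonormal columns, whose span contains $\mathbf{S}\mathbf{q}_1,\dots,\mathbf{S}\mathbf{q}_k$.

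As in [9], the last step presupposes $\lambda_k>0$. If $\lambda_k=0$, one may omit the vectors $\hat{\mathbf{u}}_t$ with $\lambda_t=0$, and the proof below is unchanged.

## 4 Analysis

### 4.1 Error Bound

The following theorem implies (1), by minimising over $\mathbf{D}$ and noting that $1\le2\sqrt{k}$ and $p\le 1$.

**Theorem 1.** *Let $\mathbf{D}^*$ be obtained from a non-zero matrix $\mathbf{A}\in\mathbb{R}^{m\times n}$ as in Figure 1, and let $p=\|\mathbf{S}\|_F^2/\|\mathbf{A}\|_F^2$. Then every $\mathbf{D}\in\mathbb{R}^{m\times n}$ of rank at most $k$ satisfies*

$$
\|\mathbf{A}-\mathbf{D}^*\|_F^2\le\|\mathbf{A}-\mathbf{D}\|_F^2+(1-p)\|\mathbf{A}\|_F^2. \tag{4}
$$

*Proof.* Let $\mathbf{R}$ consist of the unselected columns of $\mathbf{A}$, so that $\|\mathbf{R}\|_F^2=(1-p)\|\mathbf{A}\|_F^2$. Let $\mathbf{C}$ consist of the columns of $\mathbf{D}$ in the selected positions, so that $\mathbf{S}-\mathbf{C}$ is a sub-matrix of $\mathbf{A}-\mathbf{D}$.

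For $t=k+1,\dots,s$ in turn, choose a unit vector $\mathbf{z}_t\in\operatorname{span}(\mathbf{q}_1,\dots,\mathbf{q}_t)$ that satisfies $\mathbf{C}\mathbf{z}_t=\mathbf{0}$ and is orthogonal to $\mathbf{z}_{k+1},\dots,\mathbf{z}_{t-1}$. Such a vector exists: as $\operatorname{rank}(\mathbf{C})\le k$, we impose at most $k+(t-k-1)=t-1$ independent homogeneous linear conditions on a space of dimension $t$. Writing $\mathbf{z}_t=\sum_{i\le t}c_i\mathbf{q}_i$ with $\sum_{i\le t}c_i^2=1$, we have

$$
|(\mathbf{S}-\mathbf{C})\mathbf{z}_t|^2=|\mathbf{S}\mathbf{z}_t|^2=\sum_{i\le t}c_i^2\lambda_i\ge\lambda_t. \tag{5}
$$

The matrix $\mathbf{E}=\mathbf{I}-\widehat{\mathbf{U}}_k\widehat{\mathbf{U}}_k^T$ sends $\mathbf{S}\mathbf{q}_1,\dots,\mathbf{S}\mathbf{q}_k$ to zero, and $\mathbf{A}-\mathbf{D}^*=\mathbf{E}\mathbf{A}$. Hence

$$
\begin{aligned}
\|\mathbf{A}-\mathbf{D}^*\|_F^2
&=\sum_{t=1}^{s}|\mathbf{E}\mathbf{S}\mathbf{q}_t|^2+\|\mathbf{E}\mathbf{R}\|_F^2 &&\text{by (2)}\\
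&\le\sum_{t=k+1}^{s}\lambda_t+\|\mathbf{R}\|_F^2 &&\text{by (3)}\\
&\le\sum_{t=k+1}^{s}|(\mathbf{S}-\mathbf{C})\mathbf{z}_t|^2+\|\mathbf{R}\|_F^2 &&\text{by (5)}\\
&\le\|\mathbf{A}-\mathbf{D}\|_F^2+\|\mathbf{R}\|_F^2 &&\text{by (2).}\qquad\square
\end{aligned}
$$

The proof applies to any choice of $s$ columns. Taking the longest ones makes $1-p$ as small as possible.

### 4.2 Tightness

The next example is not needed for (1). It shows that the short proof gives the best constant.

**Proposition 2.** *For any $1\le k\le s$, Theorem 1 becomes false if the last term of (4) is multiplied by a constant smaller than $1$.*

*Proof.* Let $m=n=s+N$, and let $\mathbf{e}_i$ denote the standard basis vectors. Take the columns of $\mathbf{A}$ to be $2\mathbf{e}_1,\dots,2\mathbf{e}_s$, followed by $N$ copies of $\mathbf{e}_{s+1}$. The algorithm selects the first $s$ columns and projects onto a $k$-dimensional subspace of their span. Therefore

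$$
(1-p)\|\mathbf{A}\|_F^2=N,\qquad \|\mathbf{A}-\mathbf{D}^*\|_F^2=4(s-k)+N.
$$

Let $\mathbf{D}$ keep the first $k-1$ and the last $N$ columns of $\mathbf{A}$, and be zero elsewhere. It has rank $k$ and squared error $4(s-k+1)$. The two squared errors differ by $N-4$, and $(N-4)/N\to1$ as $N\to\infty$. $\square$

For the 20-newsgroups experiment reported in [9], where $k=20$ and $1-p=0.1002$, the additive term is about $0.90\|\mathbf{A}\|_F^2$ in (1) and about $0.10\|\mathbf{A}\|_F^2$ in (4).

## 5 Related Work

Zhang and Zhu [9] first bound the excess error by $2\sqrt{k}\,\|\mathbf{A}\mathbf{A}^T-\mathbf{S}\mathbf{S}^T\|_F$, as Drineas, Kannan and Mahoney [3] did for randomly sampled columns. This takes two applications of the Cauchy–Schwarz inequality, the Hoffman–Wielandt inequality and the Eckart–Young theorem. A further calculation then bounds the norm of the difference. Drineas and Ipsen [2] gave a trace-norm version of the perturbation estimate, which for $k<s$ yields the factor $2$ in place of $2\sqrt{k}$. Our proof needs no perturbation estimate.

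Ghashami and Phillips [5, Lemma 3.2] analysed the Frequent Directions sketch by a short chain of inequalities that can be adapted to column selection. It uses the singular vectors of both the data and the sketch, together with the maximum principle for the leading singular vectors. The Eckart–Young theorem is then needed to reach the minimum in (1).

The closest and simplest earlier argument we know is that of Woodruff and Zhou [8, Theorem 1.1 and Section 1.3]. They observe that when rows are appended to a matrix, a previously optimal subspace deteriorates by at most the squared norm of the new rows. After transposition this gives (4), so we claim neither the factor $1$ nor the separate treatment of $\mathbf{R}$ as new. Their reasoning needs the Eckart–Young theorem for the sub-matrix and a comparison between the optimal costs of the two matrices. If Eckart–Young is granted, it too takes only a few lines. Our simplification lies in the complete argument: the choice of the vectors $\mathbf{z}_t$ replaces both ingredients, and no optimal approximation to either matrix is introduced.

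The dimension count has classical sources. A single null vector in the span of the leading singular vectors appears in the textbook proof that the truncated SVD is optimal in the spectral norm [6]. Orthonormal vectors drawn from nested subspaces appear in Wielandt's extremal principle for sums of eigenvalues [7]. We borrow these two ideas, but use neither theorem.

## 6 Conclusions

The error bound of Zhang and Zhu follows, with the optimal constant, from Pythagoras' theorem and the fact that $t-1$ homogeneous linear equations in $t$ unknowns have a non-zero solution. The only decomposition involved is the one that the algorithm computes. Any self-contained proof of the bound must establish its case $s=n$, the Eckart–Young theorem. Ours handles every $s$ in the same steps as that case, by carrying along the single term $\|\mathbf{R}\|_F^2$.

## References

[1] S. Deerwester, S. T. Dumais, G. W. Furnas, T. K. Landauer, and R. Harshman. Indexing by latent semantic analysis. *Journal of the American Society for Information Science*, 41(6):391–407, 1990.

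[2] P. Drineas and I. C. F. Ipsen. Low-rank matrix approximations do not need a singular value gap. arXiv:1801.00670, 2018.

[3] P. Drineas, R. Kannan, and M. W. Mahoney. Fast Monte Carlo algorithms for matrices II: Computing a low-rank approximation to a matrix. *SIAM Journal on Computing*, 36(1):158–183, 2006.

[4] C. Eckart and G. Young. The approximation of one matrix by another of lower rank. *Psychometrika*, 1:211–218, 1936.

[5] M. Ghashami and J. M. Phillips. Relative errors for deterministic low-rank matrix approximations. arXiv:1307.7454, 2013.

[6] G. H. Golub and C. F. Van Loan. *Matrix Computations*. Johns Hopkins University Press, 3rd edition, 1996.

[7] H. Wielandt. An extremum property of sums of eigenvalues. *Proceedings of the American Mathematical Society*, 6:106–110, 1955.

[8] D. P. Woodruff and S. Zhou. Consistent low-rank approximation. arXiv:2603.02148, 2026.

[9] D. Zhang and Z. Zhu. A fast approximate algorithm for large-scale latent semantic indexing. In *Proceedings of the 3rd International Conference on Digital Information Management (ICDIM)*, 2008.
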